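# Curvature-Free Complexity of Newton and Quasi-Newton Methods for Monotone Inclusions on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

We study the inclusion $0_p\in\xi(p)+\Pi(p)$ on a Hadamard manifold of dimension $m\geqslant2$. The vector field $\xi$ is monotone with $\lambda$-Lipschitz covariant derivative, $\Pi$ is a known monotone set-valued field with everywhere defined resolvents, and a solution lies within distance $D$ of the starting point. A method may evaluate $\xi$ at $N\geqslant32$ points and its derivative at $J$ of them, where $J\geqslant1$ or $N\geqslant2m$. Only these evaluations are counted. We prove that the smallest residual which can be guaranteed uniformly over all Hadamard manifolds is
$$\frac{\lambda D^2}{N(J+N/m)},$$
up to a factor $O(\log^2N)$ in each direction. The upper bound is attained by a deterministic scheme with transported linear models. The lower bound holds for all randomized methods, already for $\Pi=0$, on a hyperbolic space whose curvature depends on the budget. For $J=N$ it holds even for gradients of convex functions on a hyperbolic plane.

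*Keywords:* Variational inclusion, monotone vector fields, quasi-Newton methods, Hadamard manifold, oracle complexity, lower bounds.

*2020 Mathematics Subject Classification:* 65K15, 47H05, 58C06, 90C53, 90C60.

## 1. Introduction

Let $\mathbb M$ be a Hadamard manifold of dimension $m$. Given a vector field $\xi$ and a set-valued vector field $\Pi$ on $\mathbb M$, we look for a solution of
$$0_p\in\xi(p)+\Pi(p),\quad p\in\mathbb M.\tag{1.1}$$
This model contains zeros of vector fields, variational inequalities, and optimality conditions of composite problems. Its Newton and quasi-Newton methods were developed by Adly, Ngai and Nguyen [1, 2]. They replace $\xi$ by a linear model and keep $\Pi$ exact:
$$0_{p_k}\in\xi(p_k)+B_k(u_k)+\mathcal T_{u_k}^{-1}\Pi(\exp_{p_k}u_k),\qquad p_{k+1}=\exp_{p_k}u_k,\tag{1.2}$$
where $\mathcal T$ is parallel transport. In [1], the theorem of Dennis and Moré [9] is extended to (1.2). The Broyden update is then shown to converge superlinearly under regularity assumptions, provided that $p_0$ is near a solution and $B_0$ is near the derivative.

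That work is motivated by two drawbacks of Newton's method: it is local, and derivatives are expensive. This raises a quantitative question. How fast can (1.1) be solved from a distant starting point, and how much is lost when derivatives are rationed or unavailable? We answer it for monotone problems, up to logarithms and in the worst case over the manifold.

In $\mathbb R^m$, global rates for Newton-type methods were proved by Monteiro and Svaiter [18]. See [6] for the reuse of Jacobians and [25] for recent work under higher smoothness. Jiang and Mokhtari [15] obtained the gap bound $O(\min\{N^{-1},\sqrt m\,N^{-5/4}\})$ for a quasi-Newton method. On manifolds, there are convergence results for the proximal point method [17] and curvature-independent first-order rates for strongly monotone games [4]. The closest lower bounds concern first-order convex minimization. They are due to Hamilton and Moitra [14] for noisy gradients, and to Criscitiello and Boumal [7, 8] for exact gradients and deterministic methods. We know of no earlier lower bound that exhibits the effect of curvature on Newton-type methods, or on the exchange between values and derivatives.

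Our model of computation is the following. An *$(N,J)$-method* knows $\mathbb M$, $\Pi$, a starting point $p_0$, and the constants $\lambda,D$ of Assumption 2.1. It makes at most $N$ adaptive queries, each returning the value of $\xi$ at a chosen point. At most $J$ of them, selected adaptively, are *derivative queries*, which also return the covariant derivative. The method then outputs a point $p_{\rm out}$, whose quality is measured by
$$\operatorname{res}(p):=\inf\{\|\xi(p)+\omega\|:\omega\in\Pi(p)\}.$$
Methods are assumed measurable, and all other computations are free. Thus $J=N$ includes the Newton-type methods. The case $J=0$ includes every secant update that uses only values of $\xi$, with any vector transport and any globalization.

**Theorem 1.1.** *There are absolute constants $c,C>0$ with the following property. Let $\lambda,D>0$, $m\geqslant2$, $N\geqslant32$ and $0\leqslant J\leqslant N$. Suppose that $J\geqslant1$ or $N\geqslant2m$, and put $J_*=J+N/m$.*

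(i) *On every Hadamard manifold of dimension $m$, there is a deterministic $(N,J)$-method such that, under Assumption 2.1,*
$$\operatorname{res}(p_{\rm out})\leqslant C\,\frac{\lambda D^2\log^2N}{NJ_*}.$$

(ii) *There is a hyperbolic space of dimension $m$, with curvature depending only on $m,N,J,D$, on which the following holds for $\Pi=0$. For every randomized $(N,J)$-method, some $C^\infty$ field satisfying Assumption 2.1 gives*
$$\operatorname{res}(p_{\rm out})\geqslant c\,\frac{\lambda D^2}{NJ_*\log^2N}$$
*with probability at least $1/2$. This remains true if derivative queries return derivatives of all orders.*

Up to logarithms, the optimal curvature-free rate is therefore $N^{-2}$ with derivatives and $mN^{-2}$ without them. Giving up derivatives multiplies the number of queries by $\sqrt m$, and no secant update can avoid this factor.

Two further results follow from the proof. Theorem 4.5 shows that the barrier $N^{-2}$ persists for gradients of convex functions in dimension two. In Euclidean spaces, the gradient norm of such functions can be reduced at the rate $N^{-7/2}$ up to logarithms [11, 19]. Corollary 4.6 treats strongly monotone problems. It determines, again up to logarithms, the budget needed to reduce the distance to the solution by a fixed factor, a cost which precedes any local superlinear phase.

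The upper bound combines familiar ideas: anchoring at the starting point [13, 16], Newton steps for proximal subproblems [18], and periodic renewal of the derivative [6, 10, 22]. Our point is that they work for (1.2) with no geometric constant, and we claim no novelty for the Euclidean case.

The main contribution is the lower bound. From [7, 14] we take the idea of hiding the solution in the exponentially large volume of hyperbolic space. The new ingredient is an explicit monotone field which encodes a chain of independent ill-conditioned linear systems. The solution of each system gives the location of the next one.

Section 2 collects preliminary material. Section 3 presents the scheme and proves part (i). Section 4 is concerned with part (ii) and its consequences.

## 2. Notation and preliminary results

We refer to [21] for Riemannian geometry. We write $\log_p=\exp_p^{-1}$, denote by $\tau_{p,q}$ the parallel transport along the geodesic from $p$ to $q$, and put $\mathcal T_u=\tau_{p,\exp_pu}$. Balls $\mathbb B(p,r)$ are closed. The letters $c,C$ in estimates denote positive absolute constants, which may change from line to line and never depend on $m$.

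Let $\mathbb D\xi(p)v=\nabla_v\xi$. For a convex set $\Omega$, the notation $\mathbb D\xi\in\mathrm{Lip}_\lambda(\Omega)$ means
$$\|\mathbb D\xi(q)-\tau_{p,q}\mathbb D\xi(p)\tau_{q,p}\|\leqslant\lambda d(p,q),\qquad p,q\in\Omega.$$
Integration along a geodesic (see [12] or [1, Lemma 4.11]) then gives, for every linear map $B$ of $T_p\mathbb M$,
$$\big\|\xi(q)-\tau_{p,q}\big(\xi(p)+B\log_pq\big)\big\|\leqslant\Big(\|B-\mathbb D\xi(p)\|+\frac\lambda2d(p,q)\Big)d(p,q).\tag{2.1}$$

A set-valued field $\Phi$ is *$\sigma$-strongly monotone* if
$$\langle\tau_{q,p}\omega'-\omega,\log_pq\rangle\geqslant\sigma d(p,q)^2\quad\text{for all }\omega\in\Phi(p),\ \omega'\in\Phi(q),$$
and *monotone* if this holds with $\sigma=0$. In particular,
$$0_p\in\Phi(p),\ \omega'\in\Phi(q)\quad\Longrightarrow\quad\sigma d(p,q)\leqslant\|\omega'\|.\tag{2.2}$$
A $C^1$ field $X$ is monotone exactly when $\langle\nabla_vX,v\rangle\geqslant0$ for all $v$. We use two standard facts about Hadamard manifolds. The field $q\mapsto-\log_qp$ is $1$-strongly monotone, and each map $\log_q$ is $1$-Lipschitz.

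**Assumption 2.1.**

- (A1) $\xi$ is a monotone $C^1$ field and $\mathbb D\xi\in\mathrm{Lip}_\lambda(\mathbb B(p_0,160D))$.
- (A2) $\Pi$ is monotone, and for all $p\in\mathbb M$ and $\alpha>0$ there is $q$ with $\alpha\log_qp\in\Pi(q)$.
- (A3) Problem (1.1) has a solution $\bar p$ with $d(p_0,\bar p)\leqslant D$.

**Remark 2.2.** Condition (A2) is the usual surjectivity condition [5]. It holds for subdifferentials of proper lower semicontinuous convex functions, and hence for normal cones of nonempty closed convex sets. No bound on the curvature or on $\|\mathbb D\xi\|$ is assumed. The fields constructed in Section 4 satisfy the Lipschitz condition on the whole manifold.

The transported model in (1.2) need not be monotone. The following lemma will nevertheless provide solutions.

**Lemma 2.3.** *Let* (A2) *hold, let $V$ be a continuous vector field, and let $\Pi(o)\neq\emptyset$ and $r>0$. Suppose that $\langle V(q)+\omega,-\log_qo\rangle>0$ whenever $d(q,o)=r$ and $\omega\in\Pi(q)$. Then $V+\Pi$ has a zero in $\mathbb B(o,r)$.*

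**Proof.** Fix $\omega_o\in\Pi(o)$ and $\alpha>\|\omega_o\|/r$. Let $\mathcal J(p)$ be the zero of the $\alpha$-strongly monotone field $q\mapsto\Pi(q)-\alpha\log_qp$. By (2.2) and the Lipschitz property of $\log_q$, the map $\mathcal J$ is single-valued and nonexpansive, and $d(\mathcal J(o),o)<r$. For $0\leqslant t\leqslant1$ put
$$V_t(q)=tV(q)-(1-t)\alpha\log_qo,\qquad F_t(q)=\mathcal J\big(\exp_q(-V_t(q)/\alpha)\big).$$
The fixed points of $F_t$ are the zeros of $V_t+\Pi$. If $d(q,o)=r$ and $\omega\in\Pi(q)$, then
$$\langle\omega-\alpha\log_qo,-\log_qo\rangle\geqslant\alpha r^2-\|\omega_o\|r>0.$$
Together with the hypothesis, this excludes fixed points of $F_t$ on the sphere. Since $F_0$ is constant with value inside the ball, homotopy invariance of the Brouwer degree, in normal coordinates at $o$, gives a fixed point of $F_1$. □

## 3. A global scheme for inclusions involving monotone vector fields

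Fix an integer $\beta\geqslant1$, the period with which the derivative is renewed. Put $A=1100\beta\lambda D$ and, for $k\geqslant1$,
$$\rho_k=\frac Ak,\qquad\mu_k=\frac{4A}{k^2},\qquad r_{k,i}=\frac{52D}{2^ik},\qquad\ell_k=\lceil\log_2(260k)\rceil.$$
Iteration $k$ computes $p_k$ from $p_{k-1}$ in two steps.

**Step 1.** Let $k_0=\beta\lfloor(k-1)/\beta\rfloor$. If $k_0=k-1$, compute a linear map $\widehat B$ of $T_{p_{k_0}}\mathbb M$ with
$$\|\widehat B-\mathbb D\xi(p_{k_0})\|\leqslant\frac{\beta\lambda D}{k_0+\beta}.\tag{3.1}$$
Otherwise keep the previous $\widehat B$.

**Step 2.** Put $\Pi_k(q)=\Pi(q)-\mu_k\log_qp_0-\rho_k\log_qp_{k-1}$ and $q_0=p_{k-1}$. For $i=0,\dots,\ell_k-1$, let $B_i=\tau_{p_{k_0},q_i}\widehat B\tau_{q_i,p_{k_0}}$, choose any $u_i$ such that
$$0_{q_i}\in\xi(q_i)+B_i(u_i)+\mathcal T_{u_i}^{-1}\Pi_k(\exp_{q_i}u_i),\qquad\|u_i\|\leqslant2r_{k,i},\tag{3.2}$$
and set $q_{i+1}=\exp_{q_i}u_i$. Finally set $p_k=q_{\ell_k}$.

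Step 2 takes $\ell_k$ queries. Condition (3.1) can be met by making the first of them a derivative query. It can also be met with $m$ additional values of $\xi$. Take an orthonormal basis $(v_j)$ at $p=p_{k_0}$ and impose the secant equations
$$\widehat B(\delta v_j)=\mathcal T_{\delta v_j}^{-1}\xi(\exp_p\delta v_j)-\xi(p),\qquad\delta=\frac{\beta D}{\sqrt m\,(k_0+\beta)}.\tag{3.3}$$
By (2.1), the error is at most $\sqrt m\,\lambda\delta/2$.

**Theorem 3.1.** *Under Assumption 2.1, all subproblems* (3.2) *are solvable, and*
$$\operatorname{res}(p_k)\leqslant\frac{66AD}{k^2}=72600\,\frac{\beta\lambda D^2}{k^2},\qquad k\geqslant1.\tag{3.4}$$

**Proof.** The field $\Phi_k=\xi+\Pi_k$ is strongly monotone with modulus $\sigma_k=\rho_k+\mu_k\in[A/k,5A/k]$. It has a zero $\hat p_k$, by Lemma 2.3 with $o=\bar p$ and large $r$. We show by induction that
$$d(p_k,\bar p)\leqslant2D,\qquad d(p_k,p_{k-1})\leqslant\frac{52D}k+\frac D{k^2},\qquad\|e_k\|\leqslant\frac{AD}{k^3}\ \text{ for some }e_k\in\Phi_k(p_k).\tag{3.5}$$
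The first inequality holds for $k=0$. Let $k\geqslant1$ and suppose that (3.5) holds for the earlier indices. The earlier iterates then lie in $\mathbb B(p_0,3D)$.

**Claim 1:** $d(p_{k-1},\hat p_k)\leqslant r_{k,0}$.

Applying (2.2) at $\bar p$ gives
$$\sigma_kd(\hat p_k,\bar p)\leqslant\mu_kD+2\rho_kD.\tag{3.6}$$
Hence $d(p_{k-1},\hat p_k)\leqslant4D$, which suffices for $k\leqslant4$. Let $k=l+1$ with $l\geqslant4$. The set $\Phi_k(p_l)$ contains
$$e_l+\rho_l\log_{p_l}p_{l-1}+(\mu_l-\mu_{l+1})\log_{p_l}p_0.$$
Since $\mu_l-\mu_{l+1}\leqslant8A/l^3$, the norm of this vector is at most
$$52AD\Big(\frac1{l^2}+\frac1{2l^3}\Big)\leqslant52AD\,\frac{l+5}{(l+1)^3}=\sigma_kr_{k,0}.$$
The inequality is equivalent to $9l^2+5l+1\leqslant3l^3$, which holds for $l\geqslant4$. The claim follows from (2.2).

**Claim 2:** If $d(q_i,\hat p_k)\leqslant r_{k,i}$, then (3.2) is solvable. For each solution, $\Phi_k(q_{i+1})$ contains a vector of norm at most $\sigma_kr_{k,i+1}$, and so $d(q_{i+1},\hat p_k)\leqslant r_{k,i+1}$.

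If $k_0=0$, then $k\leqslant\beta$ and $d(p_{k_0},p_{k-1})\leqslant3D$. Otherwise $k\leqslant2k_0$ and $d(p_{k_0},p_{k-1})\leqslant53\beta D/k_0$. In both cases this distance is at most $106\beta D/k$. Also $d(p_{k-1},q_i)\leqslant104D/k$, so (3.1) yields
$$\|B_i-\mathbb D\xi(q_i)\|\leqslant211\beta\lambda D/k.$$
Put $e(q)=\xi(q)-\tau_{q_i,q}(\xi(q_i)+B_i\log_{q_i}q)$. The ball $\mathbb B(q_i,2r_{k,i})$ lies in $\mathbb B(p_0,160D)$. On it, (2.1) gives
$$\|e(q)\|\leqslant\frac{263\beta\lambda D}k\cdot2r_{k,i}\leqslant\frac12\sigma_kr_{k,i}.\tag{3.7}$$
The inclusion in (3.2) says that $\exp_{q_i}u_i$ is a zero of $\Phi_k-e$. By (3.7) and strong monotonicity, this field satisfies the hypothesis of Lemma 2.3 on $\mathbb B(\hat p_k,r_{k,i})\subset\mathbb B(q_i,2r_{k,i})$. Hence (3.2) is solvable. Every solution satisfies $e(q_{i+1})\in\Phi_k(q_{i+1})$, and (3.7) proves the claim.

The two claims provide $e_k\in\Phi_k(p_k)$ with $\|e_k\|\leqslant\sigma_kr_{k,\ell_k}\leqslant AD/k^3$. Thus $d(p_k,\hat p_k)\leqslant\|e_k\|/\sigma_k\leqslant D/k^2$, which gives the second inequality in (3.5). The first follows from (3.6), because $\|e_k\|\leqslant\mu_kD$. This completes the induction. Finally,
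$$\operatorname{res}(p_k)\leqslant\|e_k\|+3D\mu_k+\rho_kd(p_k,p_{k-1})\leqslant(1+12+53)\frac{AD}{k^2}.\qquad\square$$

**Proof of Theorem 1.1(i).** Put
$$I=\max\Big\{J,\Big\lfloor\frac N{2m}\Big\rfloor\Big\},\qquad n=\Big\lfloor\frac N{2\ell_N}\Big\rfloor,\qquad\beta=\Big\lceil\frac nI\Big\rceil.$$
Then $1\leqslant I\leqslant N$, $J_*\leqslant5I$ and $n\geqslant\max\{1,cN/\log N\}$. Run $n$ iterations. Step 2 uses at most $N/2$ queries in total, and $\widehat B$ is computed at most $I$ times. If $I=J$, use derivative queries for this. Otherwise use (3.3), at a cost of at most $N/2$ further queries. By (3.4),
$$\operatorname{res}(p_n)\leqslant C\lambda D^2\Big(\frac1{nI}+\frac1{n^2}\Big)\leqslant C\,\frac{\lambda D^2\log^2N}{NJ_*}.\qquad\square$$

## 4. Lower bounds for Newton and quasi-Newton methods in hyperbolic space

We work with curvature $-1$ and rescale at the end. Let
$$\mathbb H=\{(z,h):z\in\mathbb R^{m-1},\ h>0\}$$
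carry the metric $h^{-2}(|dz|^2+dh^2)$. We identify $a=(v,\nu)\in\mathbb R^{m-1}\times\mathbb R$ with the tangent vector $ha$, whose Riemannian norm is the Euclidean norm $|a|$. Differentiation along this vector is denoted by $\partial_a$.

A vector field is now a map $X=(X^z,X^h):\mathbb H\to\mathbb R^m$. The formula for the connection of a conformal metric reads
$$\nabla_aX=\partial_aX+\langle a,X\rangle(0,1)-X^ha.\tag{4.1}$$
Consequently $X$ is monotone exactly when the form
$$\mathcal S_X(a):=\langle\nabla_aX,a\rangle=\langle\partial_aX,a\rangle+\nu\langle X^z,v\rangle-X^h|v|^2\tag{4.2}$$
is nonnegative. From now on $|a|=1$.

Call a smooth map $F$ on $\mathbb H$ *tame* if $F$, $\partial_aF$ and $\partial_{a'}\partial_aF$ are bounded by an absolute constant for all unit vectors $a,a'$. By (4.1), a tame field $X$ has bounded second covariant derivative, so $\mathbb DX\in\mathrm{Lip}_C(\mathbb H)$.

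Given a center $\bar z\in\mathbb R^{m-1}$, put $\zeta=(z-\bar z)/h$ and $\varrho=(|z-\bar z|^2+h^2)^{1/2}$. Then
$$\partial_a\zeta=v-\nu\zeta,\qquad\partial_a\log\varrho=\frac{\langle\zeta,v\rangle+\nu}{1+|\zeta|^2},\qquad|\partial_a\log\varrho|\leqslant\frac h\varrho\leqslant1.\tag{4.3}$$
The iterated derivatives of $\log\varrho$ of orders two and three are bounded by $Ch/\varrho$, because its Euclidean derivatives of order $i$ are $O(\varrho^{-i})$.

Fix $0<\varepsilon\leqslant1/16$. A matrix $K$ of order $m-1$ is *admissible* if $K^T=-K$ and $\|K\|\leqslant1/8$. For admissible $K$ and $0\leqslant\phi\leqslant1/4$, set
$$G=\varepsilon I+K,\qquad\Lambda=\begin{pmatrix}G\\ \phi I\end{pmatrix},\qquad R=\Lambda\zeta,\qquad Q=1+|R|^2.$$
Note that $\|\Lambda\|\leqslant1/2$ and $|\Lambda x|\geqslant\sqrt{\varepsilon^2+\phi^2}\,|x|$. Our building block is the field
$$X[\bar z,K,\phi]=\frac1Q\big(4\Lambda^TR+G\zeta,\ \varepsilon-4|R|^2\big).\tag{4.4}$$
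It equals $(0,\varepsilon)$ on the vertical geodesic above $\bar z$. When $\phi=0$, it involves $\bar z$ only through $G(z-\bar z)$. Finding $\bar z$ from its values therefore amounts to solving a linear system with matrix $G$.

**Lemma 4.1.** *The field $X=X[\bar z,K,\phi]$ is monotone. More precisely, with $w=\Lambda v$ and $\dot R=w-\nu R$,*
$$Q^2\mathcal S_X(a)\geqslant W:=2|\dot R|^2+|R|^2+|R|^4|v|^2.\tag{4.5}$$

**Proof.** Write $X=(4Z+Y)/Q$, where $Z=(\Lambda^TR,-|R|^2)$ and $Y=(G\zeta,\varepsilon)$. From (4.2) and (4.3) we get
$$\partial_aR=\dot R,\qquad\mathcal S_Y(a)=0,\qquad\mathcal S_Z(a)=|\dot R|^2+|R|^2,\qquad\langle Z,a\rangle=\langle R,\dot R\rangle.$$
Therefore
$$Q^2\mathcal S_X(a)=4\Big[Q\big(|\dot R|^2+|R|^2\big)-2\langle R,\dot R\rangle^2\Big]-2\langle R,\dot R\rangle\langle Y,a\rangle.$$
By the Cauchy-Schwarz inequality, the bracket is at least $|\dot R|^2+|R|^2(Q-|\dot R|^2)$. Since $|w|\leqslant|v|/2$,
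$$Q-|\dot R|^2=|v|^2-|w|^2+\nu^2+|R|^2|v|^2+2\nu\langle w,R\rangle\geqslant\tfrac12\big(1+|R|^2|v|^2\big).$$
So the bracket is at least $W/2$. On the other hand,
$$2|\langle R,\dot R\rangle\langle Y,a\rangle|\leqslant2|\dot R|\big(|R|^2|v|+|R|\big)\leqslant W.$$
This proves (4.5). □

The margin in (4.5) allows us to replace $K$ by an unrelated matrix over a distance of order $\log(1/\varepsilon)$. This replacement is what makes old derivative information useless.

**Lemma 4.2.** (Exchange of the matrix) *There is an absolute constant $C_1\geqslant1$ such that the following holds with $L=C_1\log(1/\varepsilon)$. For every center $\bar z$, radius $r>0$ and admissible $K,\widetilde K$, there is a tame monotone field equal to $X[\bar z,K,0]$ where $\varrho\geqslant r$, and to $X[\bar z,\widetilde K,0]$ where $\varrho\leqslant e^{-L}r$.*

*At each point its value is that of $X[\bar z,\vartheta K,\phi]$ or of $X[\bar z,\vartheta\widetilde K,\phi]$. The alternative and the numbers $\vartheta,\phi$ depend only on $\varrho/r$ and $\varepsilon$. The fields $X[\bar z,K,0]$ are also tame.*

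**Proof.** Fix a smooth nondecreasing function $\theta$ equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Put $t=\log(r/\varrho)$ and $\chi_i(t)=\theta(4t/L-i)$. Define $X$ by (4.4) with
$$G(t)=\varepsilon I+(1-\chi_1)K+\chi_2\widetilde K,\qquad\phi(t)=\varepsilon\sinh\Big((\chi_0-\chi_3)\operatorname{arsinh}\frac1{4\varepsilon}\Big).$$
Thus $\phi$ first rises to $1/4$, then $K$ is removed, then $\widetilde K$ is inserted, and finally $\phi$ returns to $0$. The assertions about the values follow.

Let primes denote derivatives in $t$, and let $\gamma=1/120$. Since $\operatorname{arsinh}\frac1{4\varepsilon}\leqslant\log\frac1\varepsilon$, both $|\phi'|$ and $|\phi''|$ are at most $(C/C_1)\sqrt{\varepsilon^2+\phi^2}$. Moreover, $G$ varies only where $\phi=1/4$, and $\|G'\|,\|G''\|\leqslant C/C_1$. For large $C_1$ we obtain
$$|\Lambda'x|,\ |\Lambda''x|\leqslant\gamma|\Lambda x|,\qquad|\langle G'x,y\rangle|\leqslant\gamma|\Lambda x||\Lambda y|\quad\text{for all }x,y.\tag{4.6}$$

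By (4.3) and (4.6), the first two derivatives of $R=\Lambda(t)\zeta$ are bounded by $C(1+|R|)$, and $\Lambda(t)$ is tame. The maps $R\mapsto R/Q$ and $R\mapsto1/Q$ have derivatives of order $i\leqslant2$ bounded by $C(1+|R|)^{-i}$. Since $G\zeta$ is a block of $R$, the chain rule shows that $X$ is tame. The same argument applies when $\Lambda$ is constant.

It remains to prove monotonicity. The form $\mathcal S_X(a)$ is the form of Lemma 4.1, with $t$ frozen, plus $(\partial_at)\langle X,a\rangle'$. Here the prime is taken at fixed $\zeta$, and
$$\langle X,a\rangle=\frac{4\langle R,w\rangle+\langle G\zeta,v\rangle+(\varepsilon+4)\nu}Q-4\nu.$$
By (4.6) we have $|Q'|\leqslant2\gamma|R|^2$ and
$$|\langle X,a\rangle'|\leqslant\gamma\Big(\frac{17|R||w|}Q+\frac{(2|R||v|+10)|R|^2}{Q^2}\Big).$$
Since $Q\leqslant1+|\zeta|^2$, (4.3) gives $|\partial_at|\leqslant1$ and $Q|\partial_at|\leqslant\sqrt Q\,|v|+1\leqslant2+|R||v|$. Each of $|R|$, $|R|^2|v|$ and $|w|/2$ is at most $\sqrt W$. Hence
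$$Q^2|\partial_at|\,|\langle X,a\rangle'|\leqslant\gamma\Big(17|w|\big(2|R|+|R|^2|v|\big)+2|R|^3|v|+10|R|^2\Big)\leqslant114\gamma W\leqslant W.$$
By (4.5), $\mathcal S_X\geqslant0$. □

We now chain these fields. Let $T\geqslant2$ be even. For $j=1,\dots,T$, let $K_j$ be admissible and let $b_j\in\mathbb R^{m-1}$ be a unit vector. We call $(K_j,b_j)$ the *$j$th level* and write $G_j=\varepsilon I+K_j$. With a small absolute constant $c_0\in(0,1)$, put
$$\eta=c_0(\varepsilon/T)^4,\qquad\Delta=L+2\log(1/\eta),\qquad S=T\Delta,\qquad r_j=e^{-(j-1)\Delta}.\tag{4.7}$$
Define centers by
$$z_0=0,\qquad z_j=z_{j-1}+\eta r_jG_j^{-1}b_j.$$
Let $\varrho_j$ be the function $\varrho$ with center $z_j$, and set
$$U_j=\{\varrho_j\leqslant\eta^2r_j\},\qquad\theta_j=\theta\big(\log(r_j/\varrho_{j-1})\big).$$
Since $|z_j-z_{j-1}|\leqslant\eta r_j/\varepsilon$ and $r_{j+1}=e^{-L}\eta^2r_j$, we have
$$\{\varrho_j\leqslant r_{j+1}\}\subset U_j\subset\{\varrho_{j-1}\leqslant r_j/e\}.\tag{4.8}$$
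Hence the sets $U_j$ decrease, $\theta_j=1$ on $U_j$, and $\theta_{j+1}=0$ outside $U_j$.

Let $X_0=X[z_0,K_1,0]$ and $X_T=X[z_T,K_T,0]$. For $0<j<T$, let $X_j$ be the field of Lemma 4.2 with center $z_j$, radius $\eta^2r_j$, and matrices $K_j,K_{j+1}$. With $s=\log(1/h)$, define
$$\xi=X_0+\sum_{j=1}^T\theta_j(X_j-X_{j-1})-\big(0,g(s)\big),\qquad g(s)=\frac{2\varepsilon}{1+3e^{1-s/S}}.\tag{4.9}$$

**Proposition 4.3.** *If $c_0$ is small enough, the following assertions hold for every choice of the levels.*

(a) *$\xi$ is smooth and monotone, and $\mathbb D\xi\in\mathrm{Lip}_{C_0}(\mathbb H)$ with an absolute constant $C_0$. It has a zero within distance $4S$ of $p_0=(0,1)$.*

(b) *$\|\xi\|\geqslant\varepsilon/4$ outside $U_T$. The distance from $U_T$ to $\mathbb H\setminus U_{T/2}$ is at least $S/4$.*

(c) *On the open set $\mathbb H\setminus U_j$, the field $\xi$ depends only on the levels $1,\dots,j$. Its value at a point $(z,h)$ of this set is a fixed function of that point, the levels $1,\dots,j-1$, and the vectors*
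$$b_j,\quad K_jb_j,\quad K_jy,\quad K_j^2y,\qquad\text{where }y=\frac{z-z_{j-1}}{\eta r_j}.$$

**Proof.** (a) By (4.8), near any point we have $\xi=(1-\theta_j)X_{j-1}+\theta_jX_j-(0,g)$ for a single index $j$. Thus $\xi$ is tame.

We have $0<g'\leqslant g$, so the last term contributes $g'\nu^2+g|v|^2\geqslant g'$ to (4.2). As $X_{j-1}$ and $X_j$ are monotone,
$$\mathcal S_\xi(a)\geqslant g'(s)-|\partial_a\theta_j|\,|X_j-X_{j-1}|.\tag{4.10}$$
Suppose that $\partial_a\theta_j\neq0$. Then $r_j/e<\varrho_{j-1}<r_j$. The two fields are therefore $X[z_{j-1},K_j,0]$ and $X[z_j,K_j,0]$. They are values of the same bounded Lipschitz function of $G_j\zeta$, at arguments which differ by $\eta r_jb_j/h$. Hence
$$|\partial_a\theta_j|\,|X_j-X_{j-1}|\leqslant C\frac h{r_j}\min\Big\{1,\frac{\eta r_j}h\Big\}\leqslant C\sqrt{\frac{\eta h}{r_j}}\leqslant C\sqrt\eta\,e^{-s/S}.\tag{4.11}$$
The last step uses $h/r_j\leqslant\min\{1,e^{S-s}\}$ and $S\geqslant2$.

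At such a point $s\geqslant0$, and so $g'(s)\geqslant\varepsilon e^{-s/S}/(6S)$. By (4.7),
$$\sqrt\eta\,S/\varepsilon\leqslant C\eta^{1/4}\log(1/\eta),$$
which is arbitrarily small when $c_0$ is small. Thus the right side of (4.10) is nonnegative.

At the points $(z_T,e^{-s})$ with $s\geqslant S$ we have $\xi=(0,\varepsilon-g(s))$. This vanishes for $s=S(1+\log3)$. Since $|z_T|\leqslant1$ by (4.8), the zero lies within distance $1+S(1+\log3)\leqslant4S$ of $p_0$.

(b) At $o=(z_T,e^{-S})$ we have $\xi(o)=(0,\varepsilon/2)$. Let $p=(z,h)\notin U_T$ and $\kappa=e^S\varrho_T(p)$, so that $\kappa\geqslant e^L\geqslant2$. The geodesic from $o$ to $p$ starts in the direction of $(2e^S(z-z_T),\kappa^2-1)$. Its initial unit vector $a$ therefore has vertical component at least $(\kappa^2-1)/(\kappa^2+1)\geqslant1/2$. By monotonicity,
$$\|\xi(p)\|\geqslant\langle\xi(o),a\rangle\geqslant\varepsilon/4.$$

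Next, (4.8) gives $|z_T-z_{T/2}|\leqslant r_{T/2+1}\leqslant\eta^2r_{T/2}/2$. Hence $\varrho_T\geqslant\eta^2r_{T/2}/2$ outside $U_{T/2}$, while $\varrho_T\leqslant\eta^2r_T$ on $U_T$. Since $\log\varrho_T$ is $1$-Lipschitz, the distance between these sets is at least $S/2-\log2\geqslant S/4$.

(c) Outside $U_j$ we have $\theta_i=0$ for $i>j$, and $X_j=X[z_j,K_j,0]$. The functions $\theta_1,\dots,\theta_j$ and the fields $X_0,\dots,X_{j-2}$ involve only earlier levels. By Lemma 4.2, the value of $X_{j-1}$ involves level $j$ only through $K_jy$ and $K_j^2y$. The value of $X_j$ is determined by $h$, the vector
$$G_j(z-z_j)=\eta r_j(G_jy-b_j),$$
and its image under $G_j^T=\varepsilon I-K_j$. This proves (c). □

It remains to make each level hard. The next lemma uses the conditional Gaussian structure of matrix-vector queries, in the spirit of [3, 23]. See [20] for the classical deterministic theory.

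**Lemma 4.4.** *Let $k$ be an integer with $k=1$ or $2\leqslant k\leqslant m/400$. There are $\varepsilon\in[c/k,1/16]$ and a random level $(K,b)$ with the following property. Suppose that a deterministic procedure chooses $y_1$ without information, and then each $y_{i+1}$ from $b$, $Kb$ and the vectors $Ky_l,K^2y_l$ with $l\leqslant i$. Then, for $x=(\varepsilon I+K)^{-1}b$,*
$$\mathbb P\Big(\min_{i\leqslant k}|y_i-x|\leqslant\varepsilon\Big)\leqslant\frac12.$$

**Proof.** Let $e_1$ be the first coordinate vector. For $k=1$ take $\varepsilon=1/16$, $K=0$, and $b=\pm e_1$ with equal probabilities.

Let $k\geqslant2$. Put $q=2k+1$ and $n=100q+1$, so that $n$ is odd and $n\leqslant m-1$. Take $b=e_1$. Let $K$ be a skew-symmetric $n\times n$ matrix whose entries above the diagonal are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma=c_1/\sqrt n$. For a small absolute constant $c_1$, we have $\|K\|\leqslant1/8$ with probability at least $0.9$; this is the standard bound $O(\sigma\sqrt n)$ on the norm of a Gaussian matrix [24, Section 4.4].

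The level consists of $b$ and this matrix, extended by zero to $\mathbb R^{m-1}$, and replaced by $0$ if it is not admissible. We analyze the unmodified matrix and add the probability $0.1$ at the end. By projection we may assume that $y_i\in\mathbb R^n$.

The idea is that $x$ is long because $n$ is odd, whereas $q$ products cannot distinguish odd from even dimension.

Since $n$ is odd, $K$ has a unit null vector $v$, which we may take uniformly distributed on the sphere. With probability at least $0.9$,
$$|x|\geqslant|\langle v,x\rangle|=\frac{|\langle v,b\rangle|}\varepsilon\geqslant\frac1{20\varepsilon\sqrt n}.\tag{4.12}$$
Choose $\varepsilon=c_2/n$, with $c_2$ so small that the right side is at least $10/\sigma+2$.

The procedure can be run with $q$ products by $K$, including those for $y_k$. By orthogonalizing and padding, we may assume that it submits orthonormal vectors $u_1=b,u_2,\dots,u_q$, whose span contains all the $y_i$, and receives $w_i=Ku_i$. Let $\mathcal E$ be the event, defined by this transcript, that some $y=\sum\alpha_iu_i$ satisfies
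$$\Big|\sum\alpha_iw_i+\varepsilon y-b\Big|\leqslant\varepsilon,\qquad|y|\geqslant10/\sigma+1.$$
If $K$ is admissible, (4.12) holds, and some $|y_i-x|\leqslant\varepsilon$, then $\mathcal E$ occurs. It suffices to prove $\mathbb P(\mathcal E)\leqslant0.2$.

By orthogonal invariance and induction, given the first $i-1$ answers, the compression of $K$ to $\{u_1,\dots,u_{i-1}\}^\perp$ is again a skew Gaussian matrix with the same entry variance. Thus
$$w_i=-\sum_{l<i}\langle w_l,u_i\rangle u_l+g_i,\tag{4.13}$$
where $g_i$ is conditionally $\mathcal N(0,\sigma^2I)$ on $\{u_1,\dots,u_i\}^\perp$. Let $E_i$ be the span of $u_1,\dots,u_i,w_1,\dots,w_{i-1}$, and let $f=n-\dim E_i\geqslant n/2$. Given the past, the component of $w_i$ in $E_i^\perp$ is independent of its component in $E_i$. It has uniform direction and length distributed as $\sigma\chi_f$.

We now simulate the answers with a skew Gaussian matrix $\widetilde K$ of order $n+1$ and the same entry variance. We maintain a linear isometry $\iota$ from the span of the vectors seen so far into $\mathbb R^{n+1}$, with $\iota b=e_1$. On receiving $u_i$, extend $\iota$ to $E_i$ and decompose
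$$\widetilde K\iota u_i=\iota w+\tilde w,\qquad w\in E_i,\quad\tilde w\perp\iota E_i.$$
Return $w_i=w+|\tilde w|\omega$, where $\omega$ is a fresh uniform unit vector in $E_i^\perp$. Extend $\iota$ by $\iota\omega=\tilde w/|\tilde w|$. Then $\iota w_i=\widetilde K\iota u_i$.

Formula (4.13) also applies to $\widetilde K$. It shows that the simulated answer has the same conditional law as the true one, except that $\chi_f$ is replaced by $\chi_{f+1}$. The relative entropy of $\chi_f$ with respect to $\chi_{f+1}$ is
$$\log\Gamma\big(\tfrac{f+1}2\big)-\log\Gamma\big(\tfrac f2\big)-\tfrac12\psi\big(\tfrac f2\big)\leqslant\tfrac18\psi'\big(\tfrac f2\big)\leqslant\frac1{2f}\leqslant\frac1n,$$
where $\psi=\Gamma'/\Gamma$. By the chain rule and Pinsker's inequality, the laws of the two transcripts differ by at most $\sqrt{q/(2n)}<0.1$ in total variation.

Finally, write
$$\widetilde K=\begin{pmatrix}0&\tilde g^T\\-\tilde g&K_0\end{pmatrix}.$$
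The block $K_0$ has odd order, so it has a unit null vector $v_0$ independent of $\tilde g$. Then $\widetilde K(0,v_0)=\langle\tilde g,v_0\rangle e_1$. Since $\|(\varepsilon I+\widetilde K)^{-1}\widetilde K\|\leqslant1$, it follows that
$$|(\varepsilon I+\widetilde K)^{-1}e_1|\leqslant|\langle\tilde g,v_0\rangle|^{-1}.$$
In the simulation, $\mathcal E$ gives $|(\varepsilon I+\widetilde K)\iota y-e_1|\leqslant\varepsilon$, and hence $|y|\leqslant|\langle\tilde g,v_0\rangle|^{-1}+1$. This forces $|\langle\tilde g,v_0\rangle|\leqslant\sigma/10$, an event of probability less than $0.1$. Therefore $\mathbb P(\mathcal E)\leqslant0.2$ for the true transcript. □

**Proof of Theorem 1.1(ii).** We have $1\leqslant J_*\leqslant2N$. Put
$$k=\max\Big\{1,\Big\lfloor\frac N{400J_*}\Big\rfloor\Big\},\qquad T_0=J+\Big\lfloor\frac Nk\Big\rfloor+1,\qquad T=8T_0.$$
Since $J_*\geqslant N/m$, Lemma 4.4 applies to $k$. Take its value of $\varepsilon$, draw the $T$ levels independently from its distribution, and define $\xi$ by (4.9). We have $T\leqslant CJ_*$ and $kJ_*\leqslant2N$. Hence $T/\varepsilon\leqslant CN$, and (4.7) gives
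$$S\leqslant CJ_*\log N,\qquad S^2/\varepsilon\leqslant CNJ_*\log^2N.\tag{4.14}$$

Fix the internal randomness of the method, and regard its output as one last query. Divide the run into phases $j=1,2,\dots$ as follows.

- If a query in phase $j$ lies in $U_j$, the phase ends and is called *bad*. The query is left unanswered and becomes the first query of phase $j+1$.
- Otherwise the query is answered. If it is a derivative query, the output, or the $k$th query of the phase, then the phase ends and is called *good*.

Stop when the output has been answered or when $T/2$ phases have ended.

By Proposition 4.3(c), everything up to the end of phase $j$ depends only on the levels $1,\dots,j$. This holds even if derivatives of all orders are returned.

Condition on the levels before $j$, and suppose that phase $j$ takes place. Associate with each of its queries $(z,h)$ the vector $y=(z-z_{j-1})/(\eta r_j)$. Again by (c), these vectors agree, up to the end of the phase, with those of a procedure as in Lemma 4.4. A query in $U_j$ satisfies
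$$|y-G_j^{-1}b_j|\leqslant\eta\leqslant\varepsilon.$$
Thus phase $j$ is good with conditional probability at least $1/2$.

Each good phase answers a derivative query, the output, or $k$ queries. There are therefore at most $T_0$ good phases, and the expected number of phases is at most $2T_0$. By Markov's inequality, with probability at least $1/2$ there are fewer than $4T_0=T/2$ phases. In that case
$$p_{\rm out}\notin U_{T/2}.\tag{4.15}$$
By averaging, there is a fixed choice of the levels for which (4.15) holds with probability at least $1/2$ over the randomness of the method. By Proposition 4.3(b), (4.15) implies $\|\xi(p_{\rm out})\|\geqslant\varepsilon/4$.

To obtain the prescribed $\lambda$ and $D$, multiply all distances by $\ell=D/(8S)$ and all fields of the family by $\lambda\ell/C_0$. These factors are known in advance, so the preceding argument is unaffected. The connection is unchanged, the curvature becomes $-\ell^{-2}$, and Assumption 2.1 holds. Residuals are multiplied by $\lambda\ell^2/C_0$. By (4.14), the event (4.15) now implies
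$$\operatorname{res}(p_{\rm out})\geqslant\frac{\lambda D^2\varepsilon}{256C_0S^2}\geqslant c\,\frac{\lambda D^2}{NJ_*\log^2N}.\qquad\square$$

When derivatives are always available, the skew-symmetric matrices are not needed, and the field can be taken to be a gradient.

**Theorem 4.5.** (Convex functions in dimension two) *Let $\lambda,D>0$ and $N\geqslant32$. There is a hyperbolic plane, with curvature depending only on $N$ and $D$, on which the following holds. Consider any randomized method making $N$ queries, each returning the value and all derivatives of a function. There is a smooth convex function $F$, with $\lambda$-Lipschitz Hessian and a minimizer in $\mathbb B(p_0,D)$, such that with probability at least $1/2$,*
$$\|\operatorname{grad}F(p_{\rm out})\|\geqslant c\,\frac{\lambda D^2}{N^2\log^2N}.$$

**Proof.** Use the preceding construction with $m=2$ and $J=N$. Then $k=1$, $\varepsilon=1/16$ and $z_j=z_{j-1}\pm16\eta r_j$. The Busemann functions $f_j=\log(\varrho_j^2/h)$ are convex. Their gradients are tame and equal $(0,1)$ above $z_j$. Replace (4.9) by the gradient of
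$$F=\varepsilon\Big(f_0+\sum_{j=1}^T\theta_j(f_j-f_{j-1})\Big)+\int_0^sg(t)\,dt.$$

Where $\theta_j$ is not locally constant, the function $f_j-f_{j-1}=2\log(\varrho_j/\varrho_{j-1})$ and its gradient are $O(\eta)$. The first three covariant derivatives of $\theta_j$ are $O(h/r_j)$ there. Hence $\operatorname{grad}F$ is tame. The terms of the Hessian containing derivatives of $\theta_j$ are $O(\eta h/r_j)$, which is within the bound (4.11). So $F$ is convex for small $c_0$.

Above $z_T$, for $s\geqslant S$, the gradient is again $(0,\varepsilon-g(s))$. Thus parts (a) and (b) of Proposition 4.3 remain valid. Outside $U_j$, the function $F$ depends only on the first $j$ signs. Each phase consists of one query, chosen independently of the current sign, so the phase argument and the rescaling apply unchanged. □

We finish with problems that have a unique, stable solution.

**Corollary 4.6.** (Strongly monotone inclusions) *Let $\lambda,D,m,N,J$ be as in Theorem 1.1, and let $\mu>0$. Consider the problems satisfying Assumption 2.1 for which $\xi+\Pi$ is $\mu$-strongly monotone.*

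(i) *If $\lambda D/\mu\leqslant cNJ_*/\log^2N$, then on every Hadamard manifold of dimension $m$ some deterministic $(N,J)$-method guarantees $d(p_{\rm out},\bar p)<D/32$.*

(ii) *If $\lambda D/\mu\geqslant CNJ_*\log^2N$, take the hyperbolic space of Theorem 1.1(ii) and $\Pi(q)=-\mu\log_qp_0$. For every randomized $(N,J)$-method there is such a problem with $d(p_{\rm out},\bar p)\geqslant D/32$ with probability at least $1/2$.*

**Proof.** Part (i) follows from Theorem 1.1(i) and (2.2).

For (ii), the ratio $\lambda D/\mu$ is invariant under the rescaling used above. We may therefore take $\lambda=C_0$ and $D=8S$. By (4.14), the hypothesis with a large $C$ gives $\mu\leqslant\varepsilon/(40S)$.

Let $\xi$ be given by (4.9), and let $p^*\in\mathbb B(p_0,4S)$ be a zero of $\xi$. By Lemma 2.3, $\xi+\Pi$ has a zero $\bar p$. By (2.2), $d(\bar p,p^*)\leqslant4S$, so $d(\bar p,p_0)\leqslant D$. Consequently
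$$\|\xi(\bar p)\|\leqslant8S\mu<\varepsilon/4,$$
and $\bar p\in U_T$ by Proposition 4.3(b). The field $\Pi$ carries no information about the levels. Hence (4.15) holds with probability at least $1/2$ for some choice of them. On this event, $d(p_{\rm out},\bar p)\geqslant S/4=D/32$. □

**Remark 4.7.** For a $\mu$-strongly monotone problem, Theorem 3.1 with $\beta=k=1$ gives $d(p_1,\bar p)\leqslant C\lambda D^2/\mu$. So the error bound contracts quadratically once $\lambda D/\mu$ is below an absolute constant. Corollary 4.6 shows that, for large $\lambda D/\mu$, reaching this regime can require about $\sqrt{\lambda D/\mu}$ queries with derivatives and about $\sqrt{m\lambda D/\mu}$ queries without them, up to logarithms.

**Remark 4.8.** Three limitations should be kept in mind. First, the two bounds of Theorem 1.1 differ by a factor of order $\log^4N$. Second, the lower bound concerns guarantees that are uniform in the manifold. Equivalently, it applies on the fixed space $\mathbb H$ with $D$ of order $J_*\log N$. It does not exclude faster rates as $N\to\infty$ with both $\mathbb M$ and $D$ fixed. Third, the upper bound uses $\lambda$ and $D$ and assumes that (3.2) is solved exactly. The arithmetic cost of these subproblems is not estimated.
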